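# Selection of the ultrametric solution by the Franz-Parisi potential of sparse systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saddle-point equations for the Franz-Parisi potential of a sparse spin glass have an ultrametric solution. We ask whether the true potential selects it, since fixing one overlap leaves infinitely many order parameters free. We study the $\pm J$ $p$-spin model, $p\ge3$, on Erdős-Rényi graphs in zero field, with the reference configuration above the static transition temperature. If tree reconstruction is impossible, the potential has no secondary minimum at any temperature of the constrained replica. If the two temperatures are equal and exceed a constant $T_0(p)$, so that the transitions occur at large but finite connectivity, a secondary minimum appears exactly at the reconstruction threshold. Its position and height are then the one-step overlap and complexity, and its multi-body overlaps obey the ultrametric identities. An example shows that some assumption on the graph is necessary.

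## 1. Introduction

The Franz-Parisi potential (FPP) [1] is the free energy of a replica held at overlap $q$ with an equilibrium configuration. A secondary minimum of this function is the usual static signature of a glassy state. For sparse systems, the FPP was computed under the replica symmetric (RS) ansatz by the cavity method [2], and by the replica method in the work of Ueda and Kabashima [3].

The latter authors found that the saddle-point equations have a solution whose multi-body overlaps satisfy an infinite family of ultrametric identities. It coincides with the one-step replica symmetry breaking (1RSB) solution at Parisi parameter $x=1$, and hence with the solution of the tree reconstruction problem [4]. They also observed that iteration can lead to solutions violating the identities.

This raises the question of which solution the potential itself selects. In fully connected models, Guerra's interpolation [5] shows that no configurations at a given overlap outweigh the RS prediction. Its sparse counterparts [6, 7] fail here. The reference configuration induces a ferromagnetic bias, so that all odd multi-body overlaps enter with the wrong sign, and the constraint fixes only the first of them. Other configurations could therefore dominate at the 1RSB overlap. We will see that on some graphs they do.

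Earlier rigorous results do not decide the matter. Montanari and Semerjian [8] obtained a barrier on regular graphs from an annealed bound, in a range that stops short of the dynamical temperature. Zhou, Shutty, Sellke and Jordan [9] proved shattering on Erdős-Rényi graphs for large $p$, from $1+\epsilon$ times the asymptotic dynamical inverse temperature. Bapst et al. [10] evaluated the size of the planted cluster in graph coloring with many colors, near condensation. The static transition was located in [11]. The recent proofs of the Mézard-Parisi formula [12, 13] concern the unconstrained free energy.

Our objective is to answer the question, without any ansatz, on Erdős-Rényi graphs in zero field at large connectivity. The result holds for every $p\ge3$, throughout the interval between the dynamical and static transitions. We know of no earlier exact determination of the onset of the secondary minimum in a sparse model with a discontinuous transition.

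Section 2 defines the model and states the results. Section 3 develops a resampling argument valid at all temperatures. Section 4 evaluates the minimum, and section 5 proves the identities. Section 6 contains concluding remarks.

## 2. Model setup

Fix $p\ge3$. There are $\mathrm{Poisson}(CN/p)$ interactions among $N$ Ising spins. Each interaction $a$ has an ordered $p$-tuple of independent uniform sites and a fair sign $J_a$. The Hamiltonian is $H_0(\sigma)=-\sum_aJ_a\sigma_a$, where $\sigma_a$ is the product of the spins of the tuple.

We write $\theta=\tanh\beta$ with $\beta=1/T$, and $R=R(s,\sigma)=N^{-1}\sum_is_i\sigma_i$. Define
$$W(\sigma)=2^{-N}\prod_a(1+\theta J_a\sigma_a),\qquad Z=\sum_\sigma W(\sigma),\qquad Z_s(A)=\sum_{\sigma:R\in A}W(\sigma).$$
The reference $s$ is drawn from the Gibbs measure at temperature $T'$. Measured from its paramagnetic value and in units of $T$, the FPP is
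$$V_N(q)=-N^{-1}\,\mathbb E\log Z_s(\{q\}),\tag{1}$$
interpolated linearly between admissible overlaps. The letter $V$ denotes any subsequential limit. We put $F_N=-V_N$ and $F=-V$.

For $T=T'$ and zero conjugate field, the equations of [3] take the following form on these graphs. Let $\pi$ be the law of $t=s\tanh\beta w$, where $w$ is the cavity field. Then
$$\pi=\mathcal T_C\pi:=\text{law of }\tanh\sum_{d=1}^{\mathrm{Poisson}(C)}\operatorname{artanh}\hat t_d,\qquad \hat t=\theta Jt_1\cdots t_{p-1}.\tag{2}$$
All variables here are independent, $t_j\sim\pi$, and $J=\pm1$ has mean $\theta$. With $m_l(\pi)=\int t^l d\pi$, the identities of [3] read
$$m_{2k-1}(\pi)=m_{2k}(\pi)=:x_k(\pi)\qquad(k\ge1).\tag{3}$$
We call a law satisfying (3) *ultrametric*.

We recall some standard facts [4].

- An ultrametric law is the law of $s\,\mathbb E[s\mid\text{observation}]$ for a symmetric noisy observation of a uniform spin $s$.
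- The law $\mathcal T_C^r\pi$ describes the root of the Poisson tree when generation $r$ is observed in this way.
- Consequently $\mathcal T_C^r\delta_1$ converges to the ultrametric solution $\pi_C^*$ of (2) with the largest $x_1$.

Reconstruction is possible when $q^*=x_1(\pi^*_C)>0$. The dynamical threshold is $C_{\rm d}=\inf\{C:q^*>0\}$.

For ultrametric $\pi$, the RS functional is
$$\Phi_C(\pi)=\mathbb E\log\frac{\prod_d(1+\hat t_d)+\prod_d(1-\hat t_d)}2-\frac{p-1}p\,C\,\mathcal E(\pi),\qquad \mathcal E(\pi)=\sum_{k\ge1}\frac{\theta^{2k}x_k^p}{2k(2k-1)}.\tag{4}$$
Put $\Phi^*(C)=\Phi_C(\pi^*_C)$. The 1RSB complexity is $\Sigma=-\Phi^*(C)$. The static threshold is $C_{\rm K}=\sup\{C:\sup_\pi\Phi_C(\pi)=0\}$ [11].

**Theorem 1.** *Let $T,T'>0$, let $C<C_{\rm K}(T')$, and evaluate $q^*$ at temperature $T'$. Then $V$ is nondecreasing on $[\sqrt{q^*},1]$ and nonincreasing on $[-1,-\sqrt{q^*}]$. In particular, if reconstruction is impossible at $T'$, there is no secondary minimum at any $T$.*

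**Theorem 2.** *There are $T_0,c>0$, depending only on $p$, such that the following holds for $T=T'\ge T_0$. We have $C_{\rm d}<C_{\rm K}$, and $q_{\rm d}:=q^*(C_{\rm d})>0$.*

*(i) If $C\le C_{\rm d}$, then $V$ is nondecreasing on $[0,1]$.*

*(ii) If $C_{\rm d}<C<C_{\rm K}$, then $q^*>q_{\rm d}$ is the unique minimizer of $V$ on $[q_{\rm d},1]$, and*
$$V(q^*)=\Sigma>0,\qquad V(q_{\rm d})-V(q^*)\ge c\,(C/C_{\rm d}-1)^{3/2}.$$

*(iii) In case (ii), draw $\sigma^1,\sigma^2,\dots$ independently from the Gibbs measure restricted to $R(s,\sigma)\ge q_{\rm d}$. For every $l\ge1$, the overlaps*
$$\frac1N\sum_is_i\sigma^1_i\cdots\sigma_i^l\qquad\text{and}\qquad\frac1N\sum_i\sigma_i^1\cdots\sigma_i^{l+1}$$
*converge in probability to the same limit. It is $x_k(\pi_C^*)$ for $l=2k-1$, and zero for even $l$.*

The equality $V(q^*)=\Sigma$ is not a formal consequence of the existence of the 1RSB state. To see this, append $bN$ isolated spins to the model in (ii), with $b>\max(1,1/\Sigma)$. The cavity method now predicts a minimum of height $\Sigma/(1+b)$ at overlap $q^*/(1+b)$.

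That overlap can also be produced by giving the interacting spins overlap $0$ and the isolated spins overlap $q^*/b$. The first choice costs nothing, since $V(0)=0$ (appendix A). The second loses at most $(q^*/b)^2$ in entropy per isolated spin. The true potential is therefore at most $1/[b(1+b)]$, strictly below the prediction.

## 3. Resampling approach to Franz-Parisi potential

### 3.1. Planted ensemble

In the planted ensemble, $s$ is uniform and the couplings have means $s_a\tanh\beta'$, where $\beta'=1/T'$. Given the graph and the couplings, $s$ is again a Gibbs sample at $T'$.

We use one result of Coja-Oghlan, Krzakala, Perkins and Zdeborová [11, Theorems 2.2 and 2.4, section 4.4]. In the planted ensemble with $T=T'$,
$$f(C):=\lim_NN^{-1}\mathbb E\log Z=\sup_{\pi\text{ ultrametric}}\Phi_C(\pi),\tag{5}$$
and the supremum may be restricted to solutions of (2). As derived in appendix A, for $C<C_{\rm K}(T')$ the planted and original laws of the graph, the couplings and $s$ satisfy
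$$\|\mathbb P_{\rm planted}-\mathbb P\|_{\rm TV}\to0.\tag{6}$$
The variables $N^{-1}\log Z_s(\{q\})$ are uniformly integrable, so it suffices to treat the planted ensemble. *From now on we work in that ensemble, for all $C$.*

Adding an interaction changes $\log W$ by at most $|\log(1-\theta)|$, so $F_N$ is Lipschitz in $C$. Flipping $k$ spins changes $\log W$ by at most $2\beta(k\sum_id_i^2)^{1/2}$, where $d_i$ are the degrees. Such flips map one overlap level into another with multiplicity at most $\binom Nk$. Hence $F_N$ is asymptotically equicontinuous in $q$. We pass to a subsequence along which $F_N\to F(C,q)$ locally uniformly.

By bounded differences, $N^{-1}\log Z_s(\{q\})$ concentrates exponentially. A union bound then gives $N^{-1}\log Z_s(A)\to\max_AF$ in probability for every closed interval $A$ of positive length.

### 3.2. Resampling of the reference

Let $M_i^r(s)$ be the mean of spin $i$ at temperature $T'$ when the spins at distance at least $r$ from $i$ are fixed to $s$. By local convergence to the Poisson tree, the variables $s_iM_i^r(s)$ at finitely many uniform sites are asymptotically independent. Their law is $\mathcal T_C^r\delta_1$, evaluated at $T'$.

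Fix $\ell\ge1$ and put
$$D=\frac1N\sum_i\big(M_i^\ell(\sigma)-M_i^\ell(s)\big)^2,\qquad \nu(\sigma)\propto W(\sigma)\,e^{hND}\,\mathbf 1\{R\ge q_1\}.\tag{7}$$
We write $\nu(\cdot)$ also for averages. Until section 5 we need only $h=0$.

**Lemma 1.** *Let $(C_N,h_N)\to(C,0)$, and suppose that*
$$\max_{[q_1,1]}F(C,\cdot)>F(C,q_1).\tag{8}$$
*Let $a$ be a tuple of a fixed number of independent uniform sites, and let $M_a=\prod_{i\in a}M_i^r(s)$. For continuous $\varphi$ and fixed $r$,*
$$\mathbb E\big[s_a\,\varphi(\nu(\sigma_a))\big]=\mathbb E\big[M_a\,\varphi(\nu(\sigma_a))\big]+o(1).$$

*Proof.* The factor $e^{h_NND}$ is $e^{o(N)}$. By (8) and concentration, with probability tending to one the shell $|R-q_1|\le N^{-1/2}$ has exponentially small weight compared with $\{R\ge q_1\}$.

Let $B$ consist of the sites at distance less than $r$ from $a$. Resample $s$ on $B$ from its conditional Gibbs law, obtaining $s'$. This preserves the joint law of the disorder and the reference.

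The size of any fixed neighborhood of $a$ is tight. Replacing $s$ by $s'$ therefore changes $NR$ and $ND$ by tight amounts, uniformly in $\sigma$. The total variation distance between the two measures $\nu$ thus tends to zero in probability. So we may replace $s_a$ by $s'_a$ while keeping the original $\nu$.

With probability tending to one, the balls around the sites of $a$ are far apart. Averaging over $s'$ then gives $M_a$. ∎

Resampling a ball is the point-to-set experiment of [8]. The lemma says that a metastable constrained replica does not notice this experiment.

*Proof of Theorem 1.* Suppose that $F(q_2)>F(q_1)$ with $\sqrt{q^*}<q_1<q_2$. Lemma 1 at one uniform site $i$ gives
$$q_1\le\mathbb E\,s_i\nu(\sigma_i)=\mathbb E\,M_i^r(s)\nu(\sigma_i)+o(1)\le\sqrt{x_1(\mathcal T_C^r\delta_1)}+o(1).$$
Letting $r\to\infty$ gives a contradiction. Negative overlaps are treated in the same way with the constraint $R\le-q_1$. In the planted ensemble, this proof applies to every $C$. ∎

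### 3.3. Dependence on the connectivity

From here on $T=T'$. Let $U_N(C,h)$ be $N^{-1}$ times the expected logarithm of the normalization in (7).

Differentiating in $C$ adds one interaction on a uniform $p$-tuple $a$. This changes $ND$ by at most the size of a neighborhood times a constant. Along a sequence as in Lemma 1, we therefore have
$$p\,\partial_CU_N=\mathbb E\sum_{J=\pm1}\frac{1+\theta Js_a}2\log\big(1+\theta J\nu(\sigma_a)\big)+o(1).$$
The lemma replaces $s_a$ by $M_a$. The sum is then largest when $\nu(\sigma_a)=M_a$, and the deficit is a relative entropy. Pinsker's inequality gives
$$p\,\partial_CU_N\le\mathcal E(\mathcal T_C^r\delta_1)-\frac{\theta^2}2\,\mathbb E\big(\nu(\sigma_a)-M_a\big)^2+o(1).\tag{9}$$
In particular, $\limsup_N\partial_CU_N\le\mathcal E(\pi^*_C)/p$ under (8).

## 4. Evaluation of the secondary minimum

### 4.1. Solutions of the saddle-point equations

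Put $\lambda=C\theta^2$. For a standard Gaussian $z$, define
$$\psi(\gamma)=\mathbb E\tanh^2(\gamma+\sqrt\gamma z),\qquad\lambda_0(\gamma)=\gamma/\psi(\gamma)^{p-1}.$$
These functions describe the fully connected model. Appendix B shows that $\psi'>0$ and $\psi(\gamma)\le\gamma$, and that
$$\lambda_0\text{ has a single critical point }\gamma_0,\text{ a nondegenerate minimum, and }\psi(\gamma_0)>0.34.\tag{10}$$

Choose $\lambda_1>\lambda_0(\gamma_0)$ and then $\Lambda>\lambda_1$ such that
$$\lambda_1\big(1-\psi(\gamma_0)^p\big)>4p\log2,\qquad\psi(\Lambda)^2>\psi(\lambda_1).\tag{11}$$
Let $I=[1/(4\Lambda),\Lambda]$ and $C_1=\lambda_1/\theta^2$. The interior of $I$ contains $\gamma_0$, because $\gamma_0<\Lambda$ and $\gamma_0\le\Lambda\gamma_0^2$. Below, the positive constants $K,c$ depend only on $p$, and $\theta$ is small in terms of $p$.

**Lemma 2.** *There are ultrametric laws $\pi_\gamma$, $\gamma\in I$, with moments $x_k(\gamma)$, having the following properties. Put $\lambda_\theta(\gamma)=\gamma/x_1(\gamma)^{p-1}$.*

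*(a) We have $\|x_k\|_{C^2(I)}\le Kk$, and $x_1\to\psi$ in $C^2(I)$ as $\theta\to0$.*

*(b) For $\lambda\le\Lambda$, the ultrametric solutions of (2) other than $\delta_0$ are exactly the $\pi_\gamma$ with $\lambda_\theta(\gamma)=\lambda$.*

*(c) For $1\le\lambda\le\Lambda$,*
$$|x_k(\mathcal T_C\pi_\gamma)-x_k(\gamma)|\le Kk\,|\lambda-\lambda_\theta(\gamma)|,\qquad\partial_\gamma\Phi_C(\pi_\gamma)=\alpha\,\big(\lambda-\lambda_\theta(\gamma)\big),$$
*where $\alpha=\alpha(\lambda,\gamma)\ge c$. At a solution, $\partial_C\Phi_C(\pi_\gamma)=\mathcal E(\pi_\gamma)/p$.*

The proof is in appendix B. By (10) and (a), $x_1$ is strictly increasing, and $\lambda_\theta$ has a single critical point $\gamma_{\rm d}$, a nondegenerate minimum. Thus $C_{\rm d}\theta^2=\lambda_\theta(\gamma_{\rm d})>1$ and $q_{\rm d}=x_1(\gamma_{\rm d})>0.34$.

For $C_{\rm d}\le C\le C_1$ we have $\pi_C^*=\pi_{\gamma^*}$, where $\gamma^*\in[\gamma_{\rm d},\lambda_1]$ solves $\lambda_\theta(\gamma^*)=\lambda$. Part (c) gives
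$$\frac{d\Phi^*}{dC}=\frac{\mathcal E(\pi_C^*)}p\qquad(C_{\rm d}<C\le C_1).\tag{12}$$

By (c), a solution with $\gamma<\gamma_{\rm d}$ has a smaller value of $\Phi_C$ than $\pi_C^*$. So (5) gives $f=0$ below $C_{\rm d}$ and $f=\max(0,\Phi^*)$ on $[C_{\rm d},C_1]$. For $\gamma<\gamma_{\rm d}$, part (c) and the continuity of $f$ give
$$\Phi^*(C_{\rm d})<\Phi_{C_{\rm d}}(\pi_\gamma)\le f(C_{\rm d})=0.$$
On the other hand, the configuration $s$ alone gives $f(C_1)\ge\lambda_1/(2p)-\log2>0$. Hence $C_{\rm d}<C_{\rm K}<C_1$, and $\Sigma>0$ on $[C_{\rm d},C_{\rm K})$.

Theorem 2(i) now follows from Theorem 1, using continuity in $C$ at the endpoint.

### 4.2. Replica symmetric bound

The following bound is the main step. Its error vanishes at an exact solution, which allows us to reach the threshold at finite connectivity.

**Proposition 1.** *Let $1\le\lambda\le\Lambda$, and let $\pi$ be ultrametric with $q=x_1(\pi)\ge0.34$. Then*
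$$F(C,q)\le\Phi_C(\pi)+K\theta\varepsilon^2,\qquad\varepsilon^2=\sum_{l\ge1}8^{-l}\big(m_l(\mathcal T_C\pi)-m_l(\pi)\big)^2.$$

*Proof.* A gauge transformation sets $s\equiv1$ and makes the couplings independent with mean $\theta$. For a set $A$ of replica indices, put $Q_A=N^{-1}\sum_i\prod_{b\in A}\sigma_i^b$. Write $Q_l=Q_{\{1,\dots,l\}}$ and $m_l=m_l(\pi)$.

We use the interpolation of [6, 7] with an added penalty. For $\tau\in[0,1]$, let
$$\phi(\tau)=\frac1N\mathbb E\log\sum_\sigma2^{-N}e^{-\tau\kappa N(Q_1-q)^2}\prod_a(1+\theta J_a\sigma_a)\prod_{i,d}(1+\hat t_{i,d}\sigma_i).$$
There are now $\mathrm{Poisson}(\tau CN/p)$ interactions. Each site has $\mathrm{Poisson}((1-\tau)C)$ trial factors, with $\hat t$ as in (2). Thus $\phi(0)$ is the first term of (4), and $F(C,q)\le\phi(1)+o(1)$.

Let $\langle\cdot\rangle$ denote the Gibbs average of this system, and put
$$\Delta_l=\mathbb E\langle(Q_l-m_l)^2\rangle,\qquad B_l=Q_l^p-pm_l^{p-1}Q_l+(p-1)m_l^p.$$
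Differentiating and expanding the logarithms gives
$$\phi'+\frac{p-1}pC\mathcal E(\pi)=-\kappa\Delta_1+\frac Cp\sum_{l\ge1}\frac{(-1)^{l+1}}l\,\theta^{2\lceil l/2\rceil}\,\mathbb E\langle B_l\rangle.\tag{13}$$

Taylor's formula gives $|B_l|\le K(Q_l-m_l)^2$. The function $B_2/(Q_2-q)^2$ is a polynomial that is positive for $Q_2\ge-q$, so $B_2\ge c(Q_2-q)^2$ there. If $Q_2<-q$, the inequality $Q_2\ge Q_{\{1\}}+Q_{\{2\}}-1$ gives
$$Q_{\{1\}}+Q_{\{2\}}-2q<1-3q\le-0.02.$$
The two cases together yield $\mathbb E\langle B_2\rangle\ge c\Delta_2-K\Delta_1$, for odd as well as even $p$.

We can therefore fix $\kappa=\kappa(p)$ so that the right side of (13) is at most
$$-c(\Delta_1+\Delta_2)+K\sum_{l\ge3}\theta^{l-2}\Delta_l\le-c(\Delta_1+\Delta_2)+K\theta\sum_{l\ge1}8^{-l}\Delta_l.$$

The higher overlaps are controlled by the first two. Appendix C shows that, uniformly in $\tau$,
$$\sum_{l\ge1}8^{-l}\Delta_l\le K(\Delta_1+\Delta_2+\varepsilon^2)+o(1).\tag{14}$$
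For small $\theta$, the right side of (13) is thus at most $K\theta\varepsilon^2+o(1)$. Integration in $\tau$ completes the proof. ∎

Let $C_{\rm d}\le C\le C_1$. For $\gamma\in[\gamma_{\rm d},\Lambda]$, define
$$S(\gamma)=\int_\gamma^{\gamma^*}\big(\lambda-\lambda_\theta(u)\big)\,du.$$
On this interval $\lambda_\theta$ is strictly increasing and Lipschitz, so $S(\gamma)\ge c(\lambda-\lambda_\theta(\gamma))^2$.

We apply the proposition to $\pi_\gamma$. Lemma 2(c) gives $\Phi_C(\pi_\gamma)\le\Phi^*(C)-cS(\gamma)$ and $\varepsilon^2\le KS(\gamma)$. For small $\theta$, it follows that
$$F(C,x_1(\gamma))\le\Phi^*(C)-cS(\gamma).\tag{15}$$

By (11), $x_1(\Lambda)>\sqrt{q^*}$, so $F$ is nonincreasing beyond $x_1(\Lambda)$ by section 3.2. Consequently $F(C,q)\le\Phi^*(C)$ on all of $[q_{\rm d},1]$, with strict inequality for $q\ne q^*$. Also $\lambda_\theta(u)\le\lambda_\theta(\gamma_{\rm d})+K(u-\gamma_{\rm d})^2$, which gives
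$$S(\gamma_{\rm d})\ge c\,(C/C_{\rm d}-1)^{3/2}.$$

### 4.3. Matching lower bound

Put $F_+(C)=\max_{[q_{\rm d},1]}F(C,\cdot)$. To prove Theorem 2(ii), it remains to show that $F_+\ge\Phi^*$. We start at $C_1$ and integrate downward, in the manner of the area theorem of coding theory [14].

For a fixed $\sigma$, averaging over the interactions gives
$$\mathbb E\sqrt{W(\sigma)/W(s)}=\exp\Big[-\frac{CN}{2p}(1-R^p)\big(1-\sqrt{1-\theta^2}\big)\Big]\le e^{-N\lambda(1-R^p)/(4p)}.$$
At $C=C_1$, condition (11) shows that the sum of these expectations over $R^p\le q_{\rm d}^p$ tends to zero. With probability tending to one, those configurations therefore have total weight at most $W(s)$.

Using spin reversal when $p$ is even, we obtain $Z\le3Z_s([q_{\rm d},1])$. Hence $F_+(C_1)=f(C_1)\ge\Phi^*(C_1)$.

The set of $C\in(C_{\rm d},C_1]$ with $F_+(C)>F(C,q_{\rm d})$ is relatively open, and it contains $C_1$ by (15). Let $(C_0,C_1]$ be its component containing $C_1$. On this interval, (8) holds with $q_1=q_{\rm d}$. The derivatives $\partial_CU_N$ are bounded, so (9), Fatou's lemma and (12) give
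$$F_+(C_1)-F_+(C)\le\frac1p\int_C^{C_1}\mathcal E(\pi^*_{C'})\,dC'=\Phi^*(C_1)-\Phi^*(C).$$
Thus $F_+\ge\Phi^*$ on $[C_0,C_1]$.

If $C_0>C_{\rm d}$, then (15) shows that $C_0$ belongs to the open set, a contradiction. We conclude that
$$F_+(C)=F(C,q^*)=\Phi^*(C)\qquad(C_{\rm d}<C\le C_1).\tag{16}$$
This proves Theorem 2(ii). ∎

## 5. Ultrametric structures

We now prove Theorem 2(iii). Fix $C\in(C_{\rm d},C_{\rm K})$, take $q_1=q_{\rm d}$ in (7), and write $\mathcal E^*=\mathcal E(\pi_C^*)$.

The gauge variables $s_i\sigma_i^b$ are independent of $s$. Hence an overlap with an odd number of factors per site tends to zero. Those with an even number are the gauge overlaps $Q_l$, so we must show that $Q_l\to m_l(\pi^*_C)$.

For uniform sites $i,j$, the first two moments of $Q_l$ are $\mathbb E(s_i\nu(\sigma_i))^l$ and $\mathbb E(s_is_j\nu(\sigma_i\sigma_j))^l$. It therefore suffices to establish
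$$\lim_{r\to\infty}\limsup_N\mathbb E\Big[\big(\nu(\sigma_i)-M_i^r(s)\big)^2+\big(\nu(\sigma_i\sigma_j)-M_i^r(s)M_j^r(s)\big)^2\Big]=0.\tag{17}$$
Equality in (9) would give this for almost every $C$. We use the field $h$ to obtain it for every $C$.

**Step 1.** Consider any sequence $(C_N,h_N)\to(C,0)$ along which $\partial_CU_N\to\mathcal E^*/p$. We claim that
$$\partial_hU_N=\mathbb E\,\nu(D)\to d_\ell:=2\big[x_1(\mathcal T_C^\ell\delta_1)-q^*\big].\tag{18}$$

By (9), $\nu(\sigma_a)-M_a$ tends to zero in mean square as $N\to\infty$ and then $r\to\infty$. Multiply it by the reference spins at the last $p-1$, or the last $p-2$, sites of $a$, and average over those sites.

Under $\nu$ we have $R\to q^*$, because $q^*$ is the unique maximizer in (16). Likewise $N^{-1}\sum_is_iM_i^r(s)\to q^*$ in the double limit. Dividing by the resulting power of $q^*>0$ gives (17) along this sequence. So $Q_l\to m_l(\pi_C^*)$ for every $l$.

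Next, choose a uniform site $o$ and delete all interactions meeting a site at distance less than $\ell$ from $o$. Let $\nu^-$ be the measure (7) for the remaining graph. The densities between $\nu$ and $\nu^-$ have tight upper bounds, so the limits of the $Q_l$ hold under $\nu^-$ too.

The deleted ball is a tree with probability tending to one. Condition on its shape, its interior sites and the remaining graph. Its boundary sites are then uniform among distinct non-interior sites. In the gauge $s\equiv1$, for any fixed replica sets $A_1,\dots,A_n$ attached to the boundary sites $j_1,\dots,j_n$, we obtain
$$\mathbb E\,\nu^-\Big(\prod_{k}\prod_{b\in A_k}\sigma^b_{j_k}\Big)=\mathbb E\,\nu^-\Big(\prod_kQ_{A_k}\Big)+o(1)\to\prod_km_{|A_k|}(\pi_C^*).$$
These moments identify the limiting boundary marginal. It is a product measure with independent means of law $\pi_C^*$. The interior spins are asymptotically free under $\nu^-$, since the shell at $q_{\rm d}$ is negligible and $h_N\to0$.

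Restoring the deleted interactions, we find that $\nu$ on the ball converges to the tree posterior with boundary observations of law $\pi_C^*$. In this tree problem, $s$ and $\sigma$ are conditionally independent posterior samples.

The posterior mean of $M_o^\ell(s)$ equals that of $s_o$. Its second moment is $q^*$, because $\mathcal T_C^\ell\pi_C^*=\pi_C^*$. Hence $\mathbb E(M_o^\ell(\sigma)-M_o^\ell(s))^2=d_\ell$, which is (18).

**Step 2.** Consider all limit points $(y_1,y_2)$ of
$$\big(\mathcal E^*/p-\partial_CU_N,\ \partial_hU_N\big)$$
as $N\to\infty$ and $(C',h)\to(C,0)$. They form a compact set. By (9) we have $y_1\ge0$ on it, and by step 1, $y_1=0$ implies $y_2=d_\ell$.

Given $\delta>0$, there is therefore $\rho>0$ with $y_2-\rho y_1<d_\ell+\delta$ on this set. For large $N$ and $(C',h)$ near $(C,0)$, it follows that
$$\partial_hU_N+\rho\,\partial_CU_N\le\rho\,\mathcal E^*/p+d_\ell+\delta.$$

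Integrate this along the segment from $(C-\rho h,0)$ to $(C,h)$, with $h>0$ small. Let $\nu_0$ be the measure (7) at $(C,0)$. Convexity in $h$ and (16) give
$$\limsup_N\mathbb E\,\nu_0(D)\le\limsup_N\frac{U_N(C,h)-U_N(C,0)}h\le\frac{\Phi^*(C-\rho h)-\Phi^*(C)}h+\frac{\rho\,\mathcal E^*}p+d_\ell+\delta.$$
Let $h\downarrow0$, use (12), and then let $\delta\downarrow0$. We obtain $\limsup_N\mathbb E\,\nu_0(D)\le d_\ell$.

Since the shell is negligible, resampling $\sigma$ in two uniform balls asymptotically preserves $\nu_0$. Thus, in probability,
$$\nu_0(\sigma_i)=\nu_0(M_i^\ell(\sigma))+o(1),\qquad\nu_0(\sigma_i\sigma_j)=\nu_0(M_i^\ell(\sigma)M_j^\ell(\sigma))+o(1).$$
As $d_\ell\to0$, this proves (17) for $\nu_0$. The limits do not depend on the subsequence, so Theorem 2(iii) follows. ∎

## 6. Conclusion

For the $p$-spin model on Erdős-Rényi graphs of large connectivity, in zero field and above the static transition, the FPP selects the ultrametric solution. Its secondary minimum exists exactly beyond the reconstruction threshold. The identities of [3] hold in that minimum for the true Gibbs measure.

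The proof rests on two estimates. A metastable replica cannot predict a new coupling better than tree reconstruction does, which gives (9). The first two overlaps control all the others, which restores the RS bound.

We have not treated regular graphs or a nonzero field, both of which appear in [3]. The constant $T_0(p)$ is not explicit, and at lower temperatures we have only Theorem 1. We also have no formula for the top of the barrier. The example in section 2 shows that an extension to small connectivity must use more than the existence of the 1RSB state.

## Appendix A. Derivation of (6)

Contiguity below the static threshold was proved in [15]. We give a short argument for the form that we need. Here $\theta$, $W$ and $Z$ refer to temperature $T'$. Choose $C<C'<C_{\rm K}$.

In the planted ensemble, restricting $Z$ to $\sigma_1=s_1$ changes $\mathbb E\log Z$ by at most $\log2$. Let $y$ be the posterior mean of $s_a$, for a uniform $p$-tuple $a$, given the disorder and $s_1$. The $C$-derivative of the restricted free energy per spin is at least $\theta^2\mathbb Ey^2/(2p)$.

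The quantity $\mathbb Ey^2$ is nondecreasing in $C$, and $f$ vanishes on $[C,C']$. Therefore $\mathbb Ey^2\to0$ at $C$.

By Jensen's inequality, $\mathbb Ey^2$ dominates both $\mathbb E\langle\sigma_a\rangle^2=\mathbb E\langle R^p\rangle$ and $\mathbb E\langle\sigma_a\sigma_1\rangle^2=\mathbb E\langle R^{p+1}\rangle$. One of these powers is even, so $R\to0$ in probability.

Now work in the original ensemble, and put
$$\tilde Z=\sum_sW(s)\,\mathbf 1\{Z_s([-\delta,\delta])\ge(1-\epsilon)Z\}.$$
The mean of $\tilde Z$ is the planted probability of the indicated event, so it tends to one. Also $\mathbb EW(s)W(\sigma)=4^{-N}e^{N\lambda R^p/p}$. Using $\tilde Z^2\le\tilde ZZ$, we find
$$(1-\epsilon)\,\mathbb E\tilde Z^2\le4^{-N}\sum_{s,\sigma:|R|\le\delta}e^{N\lambda R^p/p}\to1.$$
The limit holds for small $\delta$, because $p\ge3$ and the exponent is then at most $NR^2/4$.

Since $\mathbb EZ=1$ and $\epsilon$ is arbitrary, $\mathbb E|Z-1|\to0$. The planted density is $Z$, which proves (6). Together with $R\to0$, this also gives $V(0)=0$ when $T=T'$.

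## Appendix B. Derivation of (10) and Lemma 2

**Fourier representation.** Write $t=\tanh y$. Condition (3) says that $e^{-y}$ times the law of $y$ is an even measure. Consequently,
$$\chi(\xi):=\mathbb Ee^{(-1+i\xi)y}=\mathbb E\big[\operatorname{sech}y\,\cos\xi y\big],\qquad1-x_k=\int\omega_k(\xi)\chi(\xi)\,d\xi.$$
Here $\omega_k$ is defined by
$$\operatorname{sech}y\sum_{j=0}^{k-1}\tanh^{2j}y=\int\omega_k(\xi)\cos\xi y\,d\xi.$$
We have $\omega_1=\frac12\operatorname{sech}(\pi\xi/2)$. Since $|\tanh y|\le1$ for $|\operatorname{Im}y|\le\pi/4$, a contour shift gives $|\omega_k|\le Kk\,e^{-\pi|\xi|/4}$.

Expand
$$1-\sqrt{1-z^2}\cos(\xi\operatorname{artanh}z)=\sum_{j\ge1}L_j(\xi)z^{2j}.$$
Then $L_1=(1+\xi^2)/2$. Cauchy's estimate on $|z|=1/6$ gives $|L_j|\le K36^je^{|\xi|/5}$. The compound Poisson formula yields
$$x_k(\mathcal T_C\pi)=\Psi_k(\gamma_1,\gamma_2,\dots):=1-\int\omega_k\,e^{-\sum_j\gamma_jL_j}d\xi,\qquad\gamma_j=C\theta^{2j}x_j(\pi)^{p-1}.$$

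Consider the convex set where $|\gamma_j|\le K\theta^{2j-2}$ and $\sum_j\gamma_jL_j\ge0$ for all $\xi$. It contains the sequences just defined when $\gamma_1$ is bounded, and also $(\gamma_1,0,0,\dots)$. Since $3/5<\pi/4$, on this set we have
$$|\partial_{j_1}\cdots\partial_{j_n}\Psi_k|\le Kk\,36^{j_1+\dots+j_n}\qquad(1\le n\le3).\tag{B.1}$$

**The function $\psi$.** The same representation for a Gaussian $y$ gives
$$\psi(\gamma)=\Psi_1(\gamma,0,\dots)=\mathbb E(1-e^{-\gamma\eta}),$$
where $\eta=(1+\xi^2)/2$ and $\xi$ has density $\omega_1$. In particular $\psi'>0$. Since $\mathbb E\eta=1$, Jensen's inequality gives $\psi\le1-e^{-\gamma}\le\gamma$. Thus $\lambda_0\to\infty$ at both ends of $(0,\infty)$.

Put $b=1/(p-1)$. The equation $\lambda_0(\gamma)=\lambda$ is equivalent to
$$\int_0^\infty e^{-\gamma u}\Big[\mathbb P(\eta>u)-\frac{(\lambda u)^{-b}}{\Gamma(1-b)}\Big]du=0.$$

The function $u^b\mathbb P(\eta>u)$ increases on $(0,1/2]$. For $u=(1+v^2)/2$ with $v>0$, the inequality $\cosh(x+x')\ge\cosh x\cosh x'$ for $x,x'\ge0$ gives
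$$\mathbb P(\eta>u)=\int_v^\infty\operatorname{sech}\frac{\pi x}2\,dx\le\operatorname{sech}\frac{\pi v}2.$$
The logarithmic derivative of $u^b\mathbb P(\eta>u)$ in $v$ is therefore at most $2bv/(1+v^2)-1<0$. So the bracket changes sign at most twice.

By Laguerre's rule of signs [16], a Laplace transform has at most as many real zeros, counted with multiplicity, as its integrand has sign changes. Each value of $\lambda_0$ is thus taken at most twice with multiplicity. This forces a single critical point, which is a nondegenerate minimum.

The identity $2\operatorname{sech}^3=\operatorname{sech}-\operatorname{sech}''$ shows that $\psi'=\mathbb E(1-t^2)^2\ge(1-\psi)^2$. At $\gamma_0$, write $q=\psi(\gamma_0)$ and use $\gamma_0\ge-\log(1-q)$. We obtain
$$\frac12\ge\frac1{p-1}=\frac{\gamma_0\psi'(\gamma_0)}q\ge(1-q)^2\Big(1+\frac q2\Big).$$
The right side exceeds $1/2$ for $q\le0.34$. This proves (10).

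**Parts (a) and (b).** Since $x_j\le x_1$, the bound (B.1) gives
$$|x_1(\mathcal T_C\pi)-\psi(\gamma_1)|\le K\theta^2\gamma_1.\tag{B.2}$$
A nontrivial solution with $\lambda\le\Lambda$ therefore has $x_1\le2\gamma_1$ and $\gamma_1\le\Lambda x_1^2\le4\Lambda\gamma_1^2$. So $\gamma_1\in I$ and $x_1\ge c_0:=\psi(1/(4\Lambda))/2$.

For $\gamma\in I$, consider the map $\pi\mapsto\mathcal T_C\pi$ with $C$ chosen so that $\gamma_1=\gamma$. Then
$$\gamma_j=\gamma\,\theta^{2j-2}(x_j/x_1)^{p-1}.$$
By (B.2), this map preserves the compact set of ultrametric laws with $x_1\ge c_0$. By (B.1), it contracts the metric $\sup_k|x_k-x_k'|/k$ by a factor $K\theta^2$. Let $\pi_\gamma$ be its unique fixed point. This proves (b).

Iterate the map from $\delta_1$, and suppose that an iterate satisfies $\|x_k\|_{C^3(I)}\le K_0k$. Then $\|\gamma_j\|_{C^3(I)}\le K(K_0)j^3\theta^{2j-2}$. For small $\theta$, this gives $\sum_{j\ge2}36^j\|\gamma_j\|_{C^3(I)}\le1$.

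By (B.1) and the chain rule, the next iterate satisfies $\|x_k\|_{C^3(I)}\le K_1k$, with $K_1$ independent of $K_0$. Taking $K_0=\max(1,K_1)$ closes the induction. The limits $x_k$ are thus $C^2$, with second derivatives that are Lipschitz uniformly in $\theta$. By (B.2), $x_1\to\psi$ uniformly, and hence in $C^2(I)$. This proves (a).

**Part (c).** Adding a factor $1+\hat t\sigma$ to a spin of mean $t$ changes the first term of (4) by
$$\mathbb E\log(1+t\hat t)=\sum_k\frac{\mathbb Et^{2k}\,\mathbb E\hat t^{2k}}{2k(2k-1)}.$$
Interpolating the Poisson intensities linearly shows that this term has differential $\sum_k\Psi_k\,d\gamma_k/[2k(2k-1)]$. Therefore
$$d\Phi_C(\pi)=\frac{\mathcal E(\pi)}p\,dC+\sum_k\frac{\varepsilon_k\,d\gamma_k}{2k(2k-1)},\qquad\varepsilon_k=x_k(\mathcal T_C\pi)-x_k(\pi).\tag{B.3}$$
At a solution the sum vanishes, which gives the last assertion of (c).

For $\pi=\pi_\gamma$, put $w_j=\theta^{2j-2}x_j(\gamma)^{p-1}$. Then $\varepsilon_k=\Psi_k(\lambda w)-\Psi_k(\lambda_\theta w)$, and (B.1) gives $|\varepsilon_k|\le Kk|\lambda-\lambda_\theta|$. Since $\partial_1\Psi_1=\psi'+O(\theta^2)$, we also have $\varepsilon_1/(\lambda-\lambda_\theta)\ge c$.

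At fixed $C$, we have $d\gamma_1/d\gamma\ge c$ and $|d\gamma_k/d\gamma|\le Kk\theta^{2k-2}$. The first term of the sum in (B.3) therefore dominates for small $\theta$. This proves (c).

## Appendix C. Derivation of (14)

We use Talagrand's cavity interpolation [17], applied to several spins in succession. Fix $\tau$. For $u\in[0,1]^n$, put $u_i=1$ for $i>n$, and modify the system of section 4.2 as follows.

- The intensity of interactions on a tuple $a$ is multiplied by $\prod_{i\in a}u_i$.
- Site $i$ has $\mathrm{Poisson}(C(1-\tau u_i))$ trial factors.
- In the penalty, $Q_1$ is replaced by $N^{-1}\sum_iu_i\sigma_i$.

Define
$$X_n=\sup_u\sum_l8^{-l}\Delta_l(u)\le1,\qquad Y_n=\sup_u\big(\Delta_1(u)+\Delta_2(u)\big).$$
The case $n=0$ is the original system. We keep $n$ fixed as $N\to\infty$.

Let $g$ be a bounded function of $l$ replicas. Adding a factor $1+\theta J\sigma_jy$ changes $\langle g\rangle$ into
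$$\frac{\big\langle g\prod_{b\le l}(1+\theta J\sigma_j^by^b)\big\rangle}{(1+\theta J\langle\sigma_jy\rangle)^l}=\sum_Ac_A(\theta J)^{|A|}\Big\langle g\prod_{b\in A}\sigma_j^by^b\Big\rangle.$$
Here $A$ runs over finite sets of replica indices, and
$$\sum_A|c_A|z^{|A|}=\Big(\frac{1+z}{1-z}\Big)^l.$$
Taking $z=1/3$ gives $\sum_{|A|=k}|c_A|\le2^l3^k$.

The derivative in $u_j$ exchanges trial factors at site $j$ for interactions containing $j$, at rate $\tau C$. For an interaction, $y$ is a product of $p-1$ uniform spins, and $\prod_{b\in A}y^b$ averages to $Q_A^{p-1}$. For a trial factor, it averages to $m_{|A|}^{p-1}$.

The derivative of the penalty contributes terms with $|A|=1$, whose coefficients total at most $4\kappa l$ in absolute value. Since $C\theta^k\mathbb EJ^k\le\Lambda\theta^{(k-2)_+}$, we obtain
$$\big|\partial_{u_j}\mathbb E\langle g\rangle\big|\le K2^l\sum_{k\ge1}3^k\theta^{(k-2)_+}\sup_{|A|=k}\mathbb E\big\langle|g|\,|Q_A-m_k|\big\rangle+O\big(l\|g\|_\infty/N\big).\tag{C.1}$$
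The error accounts for the $n$ modified sites. It may depend on $n$ and $C$, but it is uniform in $u$ and $\tau$.

First take $g=(Q_l-m_l)^2$ with $l\le2$. The right side of (C.1) is then at most $K\mathbb E\langle g\rangle+o(1)$. Gronwall's inequality gives
$$Y_n\le K_2^nY_0+o(1)\tag{C.2}$$
for a constant $K_2\ge1$ depending only on $p$.

Next take $j=n+1$ and $g=(\sigma_j^1\cdots\sigma_j^l-m_l)(Q_l-m_l)$. At $u_j=1$, symmetry among the unmodified sites gives $\mathbb E\langle g\rangle=\Delta_l(u)+O(1/N)$. At $u_j=0$, spin $j$ is independent of the others and its mean has law $\mathcal T_C\pi$. Hence
$$\mathbb E\langle g\rangle=\big(m_l(\mathcal T_C\pi)-m_l\big)\,\mathbb E\langle Q_l-m_l\rangle+O(1/N).$$

We integrate (C.1) over $u_j$ and use $\mathbb E\langle|g||Q_A-m_k|\rangle\le2\sqrt{\Delta_l\Delta_k}$. We then multiply by $8^{-l}$ and sum over $l$. For $\theta\le1/10$, any system with $n+1$ modified sites satisfies
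$$\sum_l4^{-l}\sqrt{\Delta_l}\le\sqrt{X_{n+1}},\qquad\sum_k3^k\theta^{(k-2)_+}\sqrt{\Delta_k}\le K\sqrt{Y_{n+1}}+K\theta\sqrt{X_{n+1}}.$$
It follows that
$$X_n\le\sqrt{X_{n+1}}\big(\varepsilon+K\sqrt{Y_{n+1}}\big)+K\theta X_{n+1}+o(1).$$

For small $\theta$, the arithmetic-geometric mean inequality turns this into
$$X_n\le\frac{X_{n+1}}{2K_2}+K(\varepsilon^2+Y_{n+1})+o(1).$$
Iterating and using (C.2), we find
$$X_0\le(2K_2)^{-n}+K(\varepsilon^2+Y_0)+o(1),$$
with $K$ independent of $n$. Letting $N\to\infty$ and then $n\to\infty$ gives (14).

## References

[1] S. Franz and G. Parisi, J. Phys. I France **5** (1995) 1401.

[2] L. Zdeborová and F. Krzakala, Phys. Rev. B **81** (2010) 224205.

[3] M. Ueda and Y. Kabashima, *Replica analysis of Franz-Parisi potential for sparse systems*, arXiv:1412.1909.

[4] M. Mézard and A. Montanari, J. Stat. Phys. **124** (2006) 1317.

[5] F. Guerra, Commun. Math. Phys. **233** (2003) 1.

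[6] S. Franz and M. Leone, J. Stat. Phys. **111** (2003) 535.

[7] D. Panchenko and M. Talagrand, Probab. Theory Relat. Fields **130** (2004) 319.

[8] A. Montanari and G. Semerjian, J. Stat. Phys. **125** (2006) 23.

[9] L. Zhou, N. Shutty, M. Sellke and S. P. Jordan, *Gibbs sampling in the shattered phase by decoded quantum interferometry*, arXiv:2609.40345.

[10] V. Bapst, A. Coja-Oghlan, S. Hetterich, F. Raßmann and D. Vilenchik, Commun. Math. Phys. **341** (2016) 543.

[11] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, *Information-theoretic thresholds from the cavity method*, Adv. Math. **333** (2018) 694. Theorem numbers refer to arXiv:1611.00814.

[12] OpenAI, *The Mézard-Parisi formula for diluted spin glasses*, preprint (2026), github.com/openai/math.

[13] D. Panchenko, *The Mézard-Parisi formula*, arXiv:2610.39545.

[14] C. Méasson, A. Montanari, T. Richardson and R. Urbanke, IEEE Trans. Inf. Theory **55** (2009) 4793.

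[15] A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang and T. Kapetanopoulos, *Charting the replica symmetric phase*, arXiv:1704.01043.

[16] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II* (Springer), Part V, Chapter 1.

[17] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. I (Springer, 2011).
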